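\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\pai}{p_i^*}
\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Ensemble Validation Without Telescoping:\\ Add the Excesses, Then Bound the Total}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bax and Kooti proved that the error bound for an equally weighted Gibbs ensemble of $s$ classifiers, selected from $m$, need depend on $s$ and $m$ only through their ratio. We give a three-line proof of their theorem, with smaller constants. Add up the amounts by which the classifiers exceed a common error bound, and apply Markov's inequality to the total. The only input is Hoeffding's tail bound for one classifier. The passage to an ensemble uses no telescoping, exponential moments, or change of measure.
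\end{abstract}

\section{Introduction}
A Gibbs classifier labels each input by drawing a member of an ensemble at random and returning that member's output. With equal weights, its error rate is the average of its members' error rates. If the members were selected because they did well on validation data, then their validation error rates are optimistic, and an error bound must account for the selection.

Bax and Kooti \cite{bk} showed that keeping $s$ of $m$ classifiers costs about as much as keeping one of $\frac{m}{s}$. Keeping the best thousand of a million, for instance, is about as safe as keeping the best one of a thousand. Their proof counts the classifiers that violate each of a sequence of error bounds, divides the failure probability among those bounds, and estimates the resulting series.

We replace those counts by one number, the total amount by which the classifiers exceed a single bound. Its expectation is small, and an ensemble of size $s$ can exceed that bound by at most $\frac{1}{s}$ of the total. These two facts prove the theorem in its original setting, where one classifier's validation data may be another's training data.

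Section \ref{related} credits earlier work. Section \ref{single} gives the setting and the single-classifier bound, and Section \ref{valens} defines the total excess. Section \ref{selvar} states and proves the theorem. Section \ref{comps} compares the proof with earlier ones, and Section \ref{discussion} discusses its scope. The appendix contains three extensions, none of which is needed for the theorem.

\section{Related Work} \label{related}
The proof in \cite{bk} is built on nearly uniform validation \cite{bax08}, which bounds the probability that many single-classifier bounds fail together. In multiple testing, that inequality is due to R\"uger \cite{ruger78}. Occam's hammer, by Blanchard and Fleuret \cite{bf07}, also starts from single-classifier tail bounds. It controls the fraction of selected classifiers whose bounds fail, whereas the theorem here concerns their average error rate.

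The simplest earlier route to the theorem that we know is PAC-Bayesian \cite{mcallester99}. Catoni's bound \cite{catoni03}, presented by Alquier \cite[Theorem 2.1]{alquier24}, has a free parameter. For a uniform prior and a posterior that is uniform on $s$ classifiers, the Kullback-Leibler divergence is $\ln \frac{m}{s}$, so the parameter can be tuned in advance. The proof of that bound carries over to the setting of \cite{bk} and yields the theorem with better constants. We give its shortest form in Section \ref{comps}.

The device of adding excesses over a threshold is old. Lai and Robbins \cite{lai76} used it for the expected maximum of dependent variables, and it underlies the formula of Rockafellar and Uryasev \cite{ru00} for conditional value-at-risk. Closely related methods bound the average of all the variables in an arbitrarily dependent family, which is the case $s=m$. See Embrechts and Puccetti \cite{ep06} for risks, Vovk and Wang \cite{vw20} for p-values, and Louart and Tan \cite{lt26} for concentration inequalities. We claim no novelty for the device. Our contribution is to show that one use of it proves the ensemble theorem.

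\section{Single-Classifier Validation} \label{single}
We use the setting and notation of \cite{bk}. There are $m$ hypothesis classifiers. Each has $n$ validation examples, drawn i.i.d.\ from a distribution $D$ and independently of the data that produced that classifier. Classifier $i$ has error rate $p_i$ on its validation examples and $\pai$ on $D$. Nothing is assumed about the dependence between different classifiers or their data.

Hoeffding's inequality \cite{hoeffding63} states that if $Y$ is the mean of $n$ independent random variables with values in $[0,1]$, then $\prob{\E Y - Y \geq u} \leq e^{-2nu^2}$ for all $u \geq 0$. Define the scaled gap of classifier $i$ to be
$$ X_i = \sqrt{2n}\,(\pai - p_i). $$
Apply Hoeffding's inequality conditionally on classifier $i$, then average over that classifier:
\be \forall x \geq 0: \prob{X_i > x} \leq e^{-x^2}. \label{tail} \ee
This is the only property of the classifiers that the proof uses.

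\section{Validation for an Ensemble} \label{valens}
An ensemble is a nonempty set $S \subseteq \{1, \ldots, m\}$, whose members may be selected after seeing all the data. Write $E_S$ for the average over $i \in S$, and $\E$ for expectation over the data. The Gibbs classifier for $S$ has out-of-sample error rate $E_S \pai$.

For a threshold $a$, call $(X_i - a)_+ = \max(X_i - a, 0)$ the excess of classifier $i$, and let
$$ V = \sum_{i=1}^{m} (X_i - a)_+ $$
be the total excess. Each $X_i$ is at most $a$ plus its excess, and no excess is negative. So every ensemble with at least $s$ members satisfies
\be E_S X_i \leq a + \frac{V}{s}. \label{share} \ee
The right side does not involve $S$, so a bound on $V$ validates all of these ensembles at once.

\section{The Price of Selectivity} \label{selvar}
Fix $1 \leq s \leq m$ and $0 < \delta \leq \frac{1}{e}$, and set
$$ a = \sqrt{\ln \frac{m}{s} + \ln \frac{1}{\delta}}, $$
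so that $a \geq 1$ and $m e^{-a^2} = s \delta$. The theorem of Bax and Kooti \cite[Section VI]{bk} says that for each $c>0$, with probability at least $1-\delta$, the selected ensemble of size $s$ has $E_S \pai - E_S p_i$ less than
\be \frac{1}{\sqrt{2n}} \left[ \frac{e^c}{e^c-1}\, a + \sqrt{c+1} \left(\frac{e^c}{e^c-1}\right)^2 + 1 \right]. \label{old} \ee
The bracket exceeds $a+2$ for every $c>0$, so the following statement is stronger.

\medskip
\noindent\textbf{Theorem.} \emph{With probability at least $1-\delta$, every ensemble $S$ with at least $s$ members satisfies}
\be E_S \pai - E_S p_i < \frac{1}{\sqrt{2n}} \left[ \sqrt{\ln \frac{m}{s} + \ln \frac{1}{\delta}} + \frac{1}{2} \right]. \label{new} \ee

\noindent\emph{Proof.} Write each expected excess as a tail integral. By Inequality \ref{tail}, and because $x \geq a \geq 1$ in the integral,
$$ \E V = \sum_{i=1}^{m} \int_a^\infty \!\! \prob{X_i > x} dx \leq m \! \int_a^\infty \!\! x e^{-x^2} dx = \frac{s\delta}{2}. $$
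By Markov's inequality, $V < \frac{s}{2}$ with probability at least $1-\delta$. In that event Inequality \ref{share} gives $E_S X_i < a + \frac{1}{2}$, which is Inequality \ref{new}. \hfill $\square$

\section{Comparing Proofs} \label{comps}
To see where the telescoping went, let $M(x)$ count the classifiers with $X_i > x$. Then
$$ V = \int_a^\infty M(x)\, dx. $$
A nearly uniform bound is Markov's inequality for $M(x)$ at one value of $x$. The proof in \cite{bk} uses $\lceil \frac{1}{2c} \ln 2n \rceil$ such bounds and then adds up their contributions. That order requires a schedule of counts, a schedule of failure probabilities, a cutoff, and estimates of two series. Adding first and applying Markov's inequality afterward removes all of these.

The PAC-Bayes proof, with everything unnecessary for this problem removed, runs as follows.
\begin{itemize}
\item Hoeffding's lemma and independence give the moment bound $\E e^{\lambda X_i} \leq e^{\lambda^2/4}$ for all $\lambda > 0$.
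\item The change of measure, which here reduces to Jensen's inequality, gives $s\, e^{\lambda E_S X_i} \leq \sum_{i=1}^{m} e^{\lambda X_i}$.
\item Markov's inequality bounds the probability that some ensemble has $E_S X_i \geq a$ by $\frac{m}{s} e^{\lambda^2/4 - \lambda a}$.
\item Minimizing over $\lambda$ gives $\lambda = 2a$ and probability $\delta$.
\end{itemize}
This is also short, but it has more ingredients. Our proof has no parameter $\lambda$ to introduce and optimize, and it uses $y \leq \max(y,0)$ in place of Jensen's inequality. It also starts from less. Inequality \ref{tail} is usually derived from the moment bound, but does not imply it: a variable whose tail is exactly $e^{-x^2}$ has positive mean, so it violates the moment bound for small $\lambda$. Thus the PAC-Bayes proof reopens the proof of Hoeffding's inequality, while ours, like the union bound, uses only the statement.

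In return, the PAC-Bayes proof gives the range $\frac{a}{\sqrt{2n}}$, which Bax and Kooti call ideal. For $n = 10\,000$, $\delta = 0.05$, and $\frac{s}{m} = 0.01$, Expression \ref{old} with $c=3$ is about $0.043$, Inequality \ref{new} gives about $0.023$, and the ideal range is about $0.019$. Appendix \ref{half} recovers the ideal range from our argument, still using only tail bounds.

\section{Discussion} \label{discussion}
The proof shows directly why variety is free. The expected total excess is a sum over $m$ classifiers, and an ensemble divides the total by $s$, so only $\frac{m}{s}$ matters. Keeping $m e^{-a^2}$ in place of $s\delta$, the same lines prove that for any $m$ random variables obeying Inequality \ref{tail}, any $a \geq 1$, and any real $s > 0$,
\be \prob{\exists S: |S| \geq s,\ E_S X_i \geq a + \tfrac{1}{2}} \leq \frac{m}{s}\, e^{-a^2}. \label{general} \ee
This is a union bound for averages.

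Unequal weights need no new idea. If $\pi$ is a fixed prior, $r \geq 1$ is fixed, and a posterior $\rho$ has $\rho_i \leq r \pi_i$ for all $i$, then
$$ \sum_i \rho_i X_i \leq a + r \sum_i \pi_i (X_i - a)_+, $$
and the theorem follows for all such posteriors, with $r$ in place of $\frac{m}{s}$. The argument relies on this cap on the weights, so it does not replace PAC-Bayes bounds for general posteriors.

\appendix
\subsection{How to Let the Data Choose the Size} \label{size}
The proof in \cite{bk} sets its parameters from $s$, so it needs $s$ fixed in advance. In fact, Expression \ref{old} is valid for all sizes at once. We use a union over a grid of sizes, a standard step described in \cite{bf07}. (For parameter-free bounds over general posteriors, see \cite{ln23}.)

For each integer $k \geq 1$, apply Inequality \ref{general} with threshold $k + \frac{1}{2}$ and size $s_k = \frac{m}{\delta} e^{-k^2}$. Except with probability at most $\delta e^{-k}$, every $S$ with $|S| \geq s_k$ has $E_S X_i < k+1$. These probabilities sum to less than $\delta$. Given $S$, let $a_S = \sqrt{\ln (m/(|S|\delta))}$ and $k = \lceil a_S \rceil$, so that $|S| \geq s_k$. Then, with probability at least $1-\delta$,
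$$ \forall S: E_S \pai - E_S p_i < \frac{a_S + 2}{\sqrt{2n}}. $$
This is below Expression \ref{old} with $s = |S|$, for every $c > 0$.

\subsection{How to Remove the Additive Constant} \label{half}
The familiar tensor power trick removes the $\frac{1}{2}$ from Inequality \ref{new}. Fix $s$ and $\epsilon > 0$, and let $q$ be the probability that some ensemble of size $s$ has $E_S \pai - E_S p_i \geq \epsilon$.

Take $N$ independent copies of the whole experiment. There are $m^N$ tuples consisting of one classifier from each copy. Define a tuple's gap to be the mean of its members' gaps $\pai - p_i$. Given the members of a tuple, their $nN$ validation error indicators are independent. So, by Hoeffding's inequality, the tuple's gap times $\sqrt{2nN}$ obeys Inequality \ref{tail}.

With probability $q^N$, every copy has an ensemble of size $s$ with average gap at least $\epsilon$. The product of those ensembles is a set of $s^N$ tuples with average gap at least $\epsilon$. For large $N$, Inequality \ref{general} therefore gives
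$$ q^N \leq \left(\frac{m}{s}\right)^N \exp\left(-\left(\sqrt{2nN}\,\epsilon - \tfrac{1}{2}\right)^2\right). $$
Take $N$th roots and let $N \to \infty$ to get $q \leq \frac{m}{s} e^{-2n\epsilon^2}$. This equals $\delta$ when $\epsilon$ is the ideal range.

\subsection{Using Other Single-Classifier Bounds} \label{altb}
Other tail bounds can be used in the same way. Suppose $\prob{T_i > t} \leq e^{-t}$ for all $i$ and all $t \geq 0$. The total excess of the $T_i$ over the threshold $\ln \frac{m}{s\delta}$ has expectation at most $s\delta$. So with probability at least $1-\delta$ it is less than $s$, and then every ensemble with at least $s$ members has
\be E_S T_i < \ln \frac{m}{s\delta} + 1. \label{exptail} \ee
For $s=m$, this is Mattner's observation that $e$ times a geometric mean of p-values is a p-value (see \cite{vw20}).

For example, let $\kl(q,p) = q \ln \frac{q}{p} + (1-q) \ln \frac{1-q}{1-p}$, and let $\kl_+(q,p)$ equal $\kl(q,p)$ for $q<p$ and zero otherwise. Hoeffding \cite[Theorem 1]{hoeffding63} shows that, given classifier $i$,
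$$ \forall q \in [0,\pai): \prob{p_i \leq q} \leq e^{-n\, \kl(q,\pai)}. $$
Since $T_i = n\, \kl_+(p_i,\pai)$ is nonincreasing in $p_i$, it has the required tail. Also, $\kl_+(q,p) = \min_{p \leq p' \leq 1} \kl(q,p')$ is jointly convex, because $\kl$ is. So Inequality \ref{exptail} gives
$$ \kl_+(E_S p_i, E_S \pai) < \frac{\ln \frac{m}{s} + \ln \frac{1}{\delta} + 1}{n}. $$
Maurer's bound \cite{maurer04}, which is two-sided and covers all posteriors, has $\ln (2\sqrt{n})$ in place of the $1$.

\end{document}
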